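\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[hidelinks]{hyperref}
\allowdisplaybreaks

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{^{\mathrm T}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Optimal Projected Gradient Methods under Decision-Dependent Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study strongly convex optimization in which the deployed decision shifts both the objective and the feasible set. Wang et al.\ proved that repeated projected gradient descent (RPGD) converges when the sensitivity of the feasible set is $O(\kappa^{-2})$, where $\kappa$ is the condition number. We show that the motion of the set and the motion of the projected point add in squares. This gives the exact rate of RPGD at its natural step size and raises the admissible sensitivity to a sharp threshold, of order $\kappa^{-1/2}$, at which equilibria can cease to exist. No rank condition is needed, and nonlinear constraints are allowed. We then give an accelerated method that converges up to the same threshold, together with a matching lower bound for all deterministic first-order algorithms. When only the constraints move, and their sensitivity is a fraction $\rho$ of the threshold, the optimal cost per digit of accuracy is of order $\sqrt\kappa/(1-\rho)$ gradients.
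\end{abstract}

\section{Introduction}

A price, a classifier or an allocation rule often changes the behavior of the population it is applied to. Performative prediction \cite{perdomo,mendler} and decision-dependent optimization \cite{dx} model this feedback and look for an equilibrium, that is, a decision that is optimal for the data it generates. When the constraints are built from the same data, the feasible set also moves with the decision.

Wang, Liu, Parisini, Zavlanos and Johansson introduced this problem for linear constraints of full row rank \cite{wang23}. They gave a sufficient condition for convergence of repeated constrained minimization (RCM), and asked whether it can be relaxed when the objective and the constraints both move. In \cite{wang25} they replaced the exact minimization by one projected gradient step. Their main theorem on this method, RPGD, requires the sensitivity $\theta$ of the feasible set to be $O(\kappa^{-2})$, and its guaranteed contraction factor is never below $1-\kappa^{-2}$.

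The equilibrium problem is a quasi-variational inequality, and that literature offers further results. The condition of Noor and Oettli \cite{noor} is also of order $\kappa^{-2}$. Nesterov and Scrimali \cite{ns} reach order $\kappa^{-1}$ by approximately solving a variational inequality at each step. More recent methods use inertia \cite{yao} or progressive decoupling \cite{jardim}. Closest to our threshold is the work of Wachsmuth \cite{wachsmuth}. For a fixed objective and a set that moves by translation, he proves existence and uniqueness when $\theta<2\sqrt\kappa/(1+\kappa)$ and shows that this bound is sharp. He mentions that small non-gradient perturbations could also be treated, but does not study algorithms. With fixed constraints, accelerated methods are analyzed in \cite{dx}, and lower bounds for a class of retraining schemes are proved in \cite{khorsandi}. We know of no work that determines the cost of finding an equilibrium when the constraints move.

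This paper determines that cost. Theorem~\ref{thm:rpgd} shows that RPGD and RCM both converge exactly on the parameter region where an equilibrium is guaranteed to exist, and gives rates that are attained. This strengthens the main theorem of \cite{wang25} under weaker assumptions and answers the question in \cite[Remark~1]{wang23}. Theorem~\ref{thm:acc} gives an accelerated method on the whole region. Like RPGD, it uses one gradient and one projection per step, and each deployed decision satisfies the constraints induced by the previous one. Theorem~\ref{thm:lower} gives matching lower bounds for gradients and for deployments. They show that the costs of ill-conditioning and of constraint feedback multiply, even when the response of the constraints is known in advance.

Section~\ref{sec:problem} states the problem. Section~\ref{sec:alg} contains the algorithms and the main results, Section~\ref{sec:num} evaluates the bounds on examples, and Section~\ref{sec:conclusion} concludes. The three theorems are proved in the appendices.

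\section{Problem Setup}\label{sec:problem}

We write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm. For a nonempty closed convex set $C$, $P_C$ is the projection onto $C$ and $\mathcal N_C(p)$ is the normal cone at $p\in C$. Recall that $p=P_C(y)$ if and only if $y-p\in\mathcal N_C(p)$, and that $\mathcal N_C$ is monotone.

\subsection{Problem Definition}

Deploying $x\in\R^n$ produces a distribution $\mathcal D(x)$ and a feasible set $S(x)\subseteq\R^n$. For a loss $l$, put $f_x(y)=\mathbb E_{z\sim\mathcal D(x)}[l(y,z)]$. We assume that all expectations are finite and that $\nabla f_x(y)=\mathbb E_{z\sim\mathcal D(x)}[\nabla l(y,z)]$, where $\nabla l$ is the gradient in the first argument. The main example is the linear model of \cite{wang23,wang25},
\begin{equation}\label{eq:linear}
S(x)=\{y: Gy\le\xi(x)\},\qquad \xi(x)=\mathbb E_{w\sim\mathcal D_g(x)}[w].
\end{equation}

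\begin{definition}[\cite{wang23}]
A point $x_s$ is a \emph{constrained equilibrium point} if it minimizes $f_{x_s}$ over $S(x_s)$.
\end{definition}

Equivalently, $x_s\in S(x_s)$ and $-\nabla f_{x_s}(x_s)\in\mathcal N_{S(x_s)}(x_s)$.

\subsection{Key Assumptions}

The first three assumptions are those of \cite{wang25}.

\begin{assumption}\label{as:1}
The function $l(\cdot,z)$ is $\gamma$-strongly convex for each $z$, with $\gamma>0$.
\end{assumption}

\begin{assumption}
The gradient $\nabla l(x,z)$ is $\beta_x$-Lipschitz in $x$ and $\beta_z$-Lipschitz in $z$.
\end{assumption}

\begin{assumption}
The map $\mathcal D$ is $\epsilon$-Lipschitz for the Wasserstein distance $W_1$. In the model \eqref{eq:linear}, $\mathcal D_g$ is $\epsilon_g$-Lipschitz for $W_1$.
\end{assumption}

In place of a rank condition we use the usual hypothesis for quasi-variational inequalities \cite{noor,ns}.

\begin{assumption}\label{as:4}
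Each $S(x)$ is nonempty, closed and convex, and $\|P_{S(x)}(y)-P_{S(x')}(y)\|\le\theta\|x-x'\|$ for all $x,x',y$.
\end{assumption}

If $G$ has full row rank, \eqref{eq:linear} satisfies Assumption~\ref{as:4} with $\theta=\epsilon_g/\sqrt{\lambda_{\min}(GG\T)}$ by \cite[Lemma~1]{wang25}. Lemma~\ref{lem:poly} below covers every $G$. We use the constants
\begin{gather*}
a=\epsilon\beta_z,\qquad m=\frac{\beta_x+\gamma}2,\qquad r=\frac{\beta_x-\gamma}2,\qquad \kappa=\frac{\beta_x}\gamma,\qquad q=\frac{r+a}m,\\
\Delta=1-q^2-\theta^2,\qquad \theta_0=\sqrt{1-r^2/m^2}=\frac{2\sqrt\kappa}{1+\kappa}.
\end{gather*}
The central condition of the paper is $\Delta>0$. Written out, it says
\begin{equation}\label{eq:threshold}
a<\gamma\quad\text{and}\quad \theta<\theta_*:=\sqrt{1-q^2}=\frac{2\sqrt{(\gamma-a)(\beta_x+a)}}{\gamma+\beta_x}.
\end{equation}
In that case $\Delta=\theta_*^2-\theta^2\le\theta_*^2\le\theta_0^2\le1$.

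Two standard facts will be needed. First, Kantorovich--Rubinstein duality gives \cite[Lemma~2.1]{dx}
\begin{equation}\label{eq:shift}
\|\nabla f_x(y)-\nabla f_{x'}(y)\|\le a\|x-x'\|,\qquad \|\xi(x)-\xi(x')\|\le\epsilon_g\|x-x'\|.
\end{equation}
Second, $\psi=f_x-\frac\gamma2\|\cdot\|^2$ is convex with $2r$-Lipschitz gradient, so \cite[Theorem~2.1.5]{nesterov}
\begin{equation}\label{eq:coco}
\|\nabla\psi(y)-\nabla\psi(y')\|^2\le2r\ip{\nabla\psi(y)-\nabla\psi(y')}{y-y'}.
\end{equation}
Equivalently, $y\mapsto my-\nabla f_x(y)$ is $r$-Lipschitz.

We call an instance \emph{simple} if it has the form \eqref{eq:linear} with $GG\T=I$ and $\epsilon_g=\theta$, its loss is quadratic, and its distributions are point masses. All our negative results use simple instances, so they also hold under the assumptions of \cite{wang25}.

\section{Algorithms}\label{sec:alg}

\subsection{Repeated Projected Gradient Descent}

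The RPGD method \cite{wang25} and the RCM method \cite{wang23} are, respectively,
\[
x_{t+1}=P_{S(x_t)}\big(x_t-\eta\nabla f_{x_t}(x_t)\big)\qquad\text{and}\qquad x_{t+1}=\arg\min_{y\in S(x_t)}f_{x_t}(y).
\]
The analysis in \cite{wang25} bounds the effect of moving the set and the effect of moving the point separately, and adds the two. Our first lemma shows that it suffices to add their squares.

\begin{lemma}\label{lem:pyth}
Let $C,C'$ be nonempty closed convex sets and let $D\ge0$. The following are equivalent.
\begin{enumerate}
\item[(i)] $\|P_C(y)-P_{C'}(y)\|\le D$ for all $y$.
\item[(ii)] $\ip{\nu-\nu'}{p-p'}\ge-D\|\nu-\nu'\|$ whenever $\nu\in\mathcal N_C(p)$ and $\nu'\in\mathcal N_{C'}(p')$.
\item[(iii)] $\|P_C(y)-P_{C'}(y')\|^2\le\|y-y'\|^2+D^2$ for all $y,y'$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:pyth}]
Assume (i), and take $p,\nu,p',\nu'$ as in (ii). For $j\ge1$ let $p_j=P_{C'}(p+j\nu)$. Since $P_C(p+j\nu)=p$, we have $\|p_j-p\|\le D$. The vector $\nu_j=\nu+(p-p_j)/j$ lies in $\mathcal N_{C'}(p_j)$, so $\ip{\nu_j-\nu'}{p_j-p'}\ge0$. Hence
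\[
\ip{\nu_j-\nu'}{p-p'}\ge\ip{\nu_j-\nu'}{p-p_j}\ge-D\|\nu_j-\nu'\|.
\]
As $j\to\infty$ we have $\nu_j\to\nu$, which gives (ii).

Assume (ii), and let $p=P_C(y)$, $p'=P_{C'}(y')$, $\nu=y-p$ and $\nu'=y'-p'$. Expanding the square,
\[
\|y-y'\|^2\ge\|p-p'\|^2-2D\|\nu-\nu'\|+\|\nu-\nu'\|^2\ge\|p-p'\|^2-D^2,
\]
which is (iii). Taking $y=y'$ in (iii) gives (i).
\end{proof}

Assumption~\ref{as:4} is therefore equivalent to
\begin{equation}\label{eq:pyth}
\|P_{S(x)}(y)-P_{S(x')}(y')\|^2\le\|y-y'\|^2+\theta^2\|x-x'\|^2 .
\end{equation}
Form (ii) is convenient for checking it. For $G\neq0$, let $\sigma(G)$ be the minimum of $\sqrt{\lambda_{\min}(G_IG_I\T)}$ over all submatrices $G_I$ formed by linearly independent rows. Then $\sigma(G)>0$, and $\sigma(G)=\sqrt{\lambda_{\min}(GG\T)}$ when $G$ has full row rank. Constants of this kind go back to Hoffman \cite{hoffman}, and Lipschitz continuity of projections onto moving polyhedra is well studied \cite{bednarczuk}. We include a short proof of the explicit bound we need.

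\begin{lemma}\label{lem:poly}
Let $G\ne0$. If $C=\{y:Gy\le b\}$ and $C'=\{y:Gy\le b'\}$ are nonempty, the statements of Lemma~\ref{lem:pyth} hold with $D=\|b-b'\|/\sigma(G)$. Hence \eqref{eq:linear} satisfies Assumption~\ref{as:4} with $\theta=\epsilon_g/\sigma(G)$ whenever all $S(x)$ are nonempty.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:poly}]
We check (ii). Write $\nu=G\T\mu$ and $\nu'=G\T\mu'$, with $\mu,\mu'\ge0$ supported on the constraints active at $p$ and $p'$. Apply Carath\'eodory's theorem for cones to the rows of $G$ with $\mu_i\neq\mu_i'$, each multiplied by the sign of $\mu_i-\mu_i'$. This gives $\nu-\nu'=G\T\pi$, where $\pi$ is supported on linearly independent rows and each nonzero $\pi_i$ has the sign of $\mu_i-\mu_i'$. In particular $\|\pi\|\le\|\nu-\nu'\|/\sigma(G)$.

If $\pi_i>0$, then $\mu_i>0$, so $(Gp)_i=b_i$ and $(Gp-Gp')_i\ge b_i-b_i'$. If $\pi_i<0$, then $\mu_i'>0$ and the reverse inequality holds. Thus
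\[
\ip{\nu-\nu'}{p-p'}=\ip\pi{Gp-Gp'}\ge\ip\pi{b-b'}\ge-D\|\nu-\nu'\|.
\]
The last claim follows from \eqref{eq:shift}.
\end{proof}

\begin{remark}
Nonlinear constraints are also covered. Let $S(x)=\Phi(x)+\varphi(x)C$, where $C$ is compact and convex, and $\Phi$ and $\varphi>0$ are Lipschitz. Form (ii) and monotonicity of $\mathcal N_C$ give Assumption~\ref{as:4} with $\theta=\mathrm{Lip}(\Phi)+\mathrm{Lip}(\varphi)\max_{y\in C}\|y\|$. An example is a ball whose center and radius both respond to the decision.
\end{remark}

To state the first theorem, define
\[
\rho=\frac{ra+m\sqrt{a^2+\gamma\beta_x\theta^2}}{\gamma\beta_x}.
\]
This is the larger root of $\phi(X)=X^2-\theta^2-(rX+a)^2/m^2$. The leading coefficient of $\phi$ is $\theta_0^2$, and its other root is $-\rho'$ with $0\le\rho'\le\rho$. Therefore
\begin{equation}\label{eq:factor}
\Delta=\phi(1)=\theta_0^2(1-\rho)(1+\rho'),
\end{equation}
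and $\rho<1$ if and only if $\Delta>0$.

\begin{theorem}\label{thm:rpgd}
Let Assumptions~\ref{as:1}--\ref{as:4} hold with $\Delta>0$. Then there is exactly one constrained equilibrium point $x_s$, and the following hold.
\begin{enumerate}
\item[(a)] For $\eta>0$, put $q_\eta=|1-\eta m|+\eta(r+a)$. RPGD satisfies
\[
\|x_{t+1}-x_s\|^2\le(q_\eta^2+\theta^2)\|x_t-x_s\|^2 .
\]
The factor equals $1-\Delta$ at $\eta=2/(\gamma+\beta_x)$, and it is below one whenever
\[
\frac{1-\sqrt{1-\theta^2}}{\gamma-a}<\eta<\frac{1+\sqrt{1-\theta^2}}{\beta_x+a}.
\]
\item[(b)] RCM satisfies $\|x_{t+1}-x_s\|\le\rho\|x_t-x_s\|$.
\end{enumerate}
These results are sharp for every choice of the parameters. If $\Delta>0$, each of the factors $1-\Delta$ and $\rho$ is attained at every step on a simple instance in $\R^2$. If $\Delta\le0$, there is a simple instance in $\R^2$ with no equilibrium, and another with infinitely many.
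\end{theorem}

The proof is in Appendix~A. In our notation, the conditions of \cite[Theorem~1]{wang25}, of \cite[Corollary~2]{ns} and of \cite[Theorem~1]{wang23} require $\theta$ to be smaller than
\begin{equation}\label{eq:old}
\frac{(\gamma-a)^2}{2(\beta_x+a)(\gamma+\beta_x)},\qquad\frac{\gamma-a}{\beta_x+a},\qquad\frac{\gamma-a}{\sqrt{\gamma\beta_x}},
\end{equation}
respectively. Each is at most $\theta_*$, and its ratio to $\theta_*$ tends to zero as $a\to\gamma$. When $\epsilon=0$ and $G$ has full row rank, the sets \eqref{eq:linear} are translates of each other, and the existence threshold $\theta_*=\theta_0$ is the one found by Wachsmuth \cite{wachsmuth}.

\subsection{An Accelerated Method}

RPGD needs on the order of $1/\Delta\ge\kappa/4$ steps per digit. To do better, assume $\Delta>0$ and set
\begin{equation}\label{eq:params}
\omega=\frac{\Delta}{2\theta_*^2},\quad \tau=\frac{\theta_*}2,\quad \lambda=1-\tau\omega,\quad s=\frac\tau{1+2\tau},\quad R=\frac m{1-\omega}-\gamma,\quad h=2Rs .
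\end{equation}

\begin{algorithm}[ht]
\caption{Accelerated Repeated Projected Gradient Descent (ARPGD)}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input}: $x_0$ and an integer $K\ge1$. Set $u_0=v_0=x_0$ and $\Sigma=\sum_{j=0}^{K-1}\lambda^j$.
\FOR{$t=0,1,2,\ldots$}
\STATE Deploy $x_t$.
\FOR{$k=tK,\ldots,tK+K-1$}
\STATE $y_k=(\lambda u_k+\tau v_k)/(\lambda+\tau)$
\STATE $v_{k+1}=P_{S(x_t)}\big((hv_k+\gamma y_k-\nabla f_{x_t}(y_k))/(h+\gamma)\big)$
\STATE $u_{k+1}=y_k+s(v_{k+1}-v_k)$
\ENDFOR
\STATE $x_{t+1}=\Sigma^{-1}\sum_{j=0}^{K-1}\lambda^jv_{(t+1)K-j}$
\ENDFOR
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg} has the three-sequence form of Nesterov's method \cite{nesterov,auslender}. It takes $K$ steps per deployment, as in the lazy schemes of \cite{mendler}, and it is never restarted. Since $x_{t+1}$ is an average of points of $S(x_t)$, it keeps the feasibility property $x_{t+1}\in S(x_t)$ of RPGD. The points $y_k$ are not deployed. They are only arguments of $\nabla f_{x_t}$.

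The new ingredient is the coupling of $s$, $\tau$ and $h$ in \eqref{eq:params}. A moving set makes the normal cone non-monotone, and by Lemma~\ref{lem:pyth} the price is a squared-gradient term. The coupling makes the momentum step cancel this term, however small $\Delta$ is.

\begin{theorem}\label{thm:acc}
Let Assumptions~\ref{as:1}--\ref{as:4} hold with $\Delta>0$. For every $K\ge1$, ARPGD satisfies
\begin{equation}\label{eq:accK}
\|x_t-x_s\|^2\le\Big(1+\frac{6\kappa}{\theta_*\Sigma}\Big)\max\Big\{\Big(1-\frac\Delta{4\theta_*}\Big)^{K},\ 1-\frac\Delta{4\theta_0^2}\Big\}^{t}\,\|x_0-x_s\|^2 .
\end{equation}
In particular, for $K=\lceil\theta_*/\theta_0^2\rceil$,
\begin{equation}\label{eq:acc}
\|x_t-x_s\|^2\le\frac{33}{\theta_*^2}\exp\Big(-\frac{\Delta\,t}{4\theta_0^2}\Big)\|x_0-x_s\|^2 .
\end{equation}
\end{theorem}

The proof is in Appendix~B.

\subsection{Optimality}

An \emph{oracle call} at a pair $(x,y)$ deploys $x$. It returns the distributions and the feasible set induced by $x$, together with the function $z\mapsto\nabla l(y,z)$. An algorithm knows the parameters, the dimension and $G$, and may compute anything between calls. One step of RPGD or ARPGD costs one call. Calls with the same $x$ count as one deployment. For $\Delta>0$, define
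\[
\zeta=\sqrt{\frac{(1+\theta)(1-\theta_*)}{(1-\theta)(1+\theta_*)}}\in[0,1).
\]

\begin{theorem}\label{thm:lower}
Fix parameters with $\Delta>0$ and an integer $N\ge1$. There is a dimension $n$ in which the following hold for every deterministic algorithm with starting point $x_0=0$ and output $\hat x$.
\begin{enumerate}
\item[(a)] If $\zeta>0$ and the algorithm makes at most $N$ calls, then on some simple instance
\[
\|\hat x-x_s\|\ge\tfrac12\zeta^N\|x_0-x_s\|>0 .
\]
The constraint response $\xi$ is linear and may be disclosed in advance.
\item[(b)] If $\rho>0$ and the algorithm makes at most $N$ deployments, then on some simple instance
\[
\|\hat x-x_s\|\ge\tfrac12\rho^N\|x_0-x_s\|>0 .
\]
The loss $l$ may be disclosed in advance.
\end{enumerate}
The constant $\frac12$ can be replaced by any number in $(0,1)$.
\end{theorem}

The proof is in Appendix~C. For $\theta=\epsilon=0$, part (a) is the classical bound with $\zeta=(\sqrt\kappa-1)/(\sqrt\kappa+1)$ \cite{ny,nesterov}. Its content here is the dependence on $\theta$: a moving constraint turns the symmetric chain of the classical proof into a chain with drift $\theta$. Part (b) embeds the classical hard instance for contractions \cite{sikorski}; see \cite{khorsandi} for a related bound with fixed constraints. Together with Theorem~\ref{thm:rpgd}(b), it shows that RCM is exactly minimax optimal in deployments.

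Let $N(\delta)$ be the least number of calls with which a deterministic algorithm guarantees $\|\hat x-x_s\|\le\delta\|x_0-x_s\|$ on all instances with the given parameters, in every dimension. Define $T(\delta)$ in the same way for deployments.

\begin{corollary}\label{cor}
Let $0<\Delta\le1/2$ and $0<\delta\le\theta_*/6$. Then
\[
\frac1{20}\,\frac{\theta_*+\theta_0^2}\Delta\ln\frac1\delta\ \le\ N(\delta)\ \le\ 17\,\frac{\theta_*+\theta_0^2}\Delta\ln\frac1\delta .
\]
If also $\Delta\le\frac23\theta_0^2$, then
\[
\frac16\,\frac{\theta_0^2}\Delta\ln\frac1\delta\ \le\ T(\delta)\ \le\ 17\,\frac{\theta_0^2}\Delta\ln\frac1\delta .
\]
ARPGD with $K=\lceil\theta_*/\theta_0^2\rceil$ meets both upper bounds in the same run.
\end{corollary}

\begin{proof}[Proof of Corollary~\ref{cor}]
Since $33/\theta_*^2\le\delta^{-2}$, \eqref{eq:acc} shows that $t=\lceil16\theta_0^2\Delta^{-1}\ln(1/\delta)\rceil$ deployments suffice. This is at most $17\theta_0^2\Delta^{-1}\ln(1/\delta)$, and each deployment uses $K\le1+\theta_*/\theta_0^2$ calls.

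For the lower bounds we use Theorem~\ref{thm:lower} and $\ln\frac1{2\delta}\ge\frac12\ln\frac1\delta$. If $\Delta\le\frac23\theta_0^2$, then \eqref{eq:factor} gives $1-\rho\le\Delta/\theta_0^2\le\frac23$. Hence $\ln(1/\rho)\le(1-\rho)/\rho\le3\Delta/\theta_0^2$, and
\begin{equation}\label{eq:lb1}
N(\delta)\ge T(\delta)\ge\frac{\theta_0^2}{6\Delta}\ln\frac1\delta .
\end{equation}
If $\theta_*^2\le\frac34$, then $\ln(1/\zeta)=\int_\theta^{\theta_*}\frac{dX}{1-X^2}\le4(\theta_*-\theta)\le4\Delta/\theta_*$, and
\begin{equation}\label{eq:lb2}
N(\delta)\ge\frac{\theta_*}{8\Delta}\ln\frac1\delta .
\end{equation}
If both conditions hold, the larger of the two bounds gives the claim. If $\theta_*^2>\frac34$, then $\Delta\le\frac12<\frac23\theta_0^2$ and $\theta_*\le\frac43\theta_0^2$, so \eqref{eq:lb1} suffices. In the remaining case $\theta_*^2\le\frac34$ and $\theta_0^2<\frac32\Delta\le\frac32\theta_*$, so \eqref{eq:lb2} suffices.
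\end{proof}

\begin{remark}
When $\epsilon=0$, we have $\theta_*=\theta_0$, $\rho=\theta/\theta_0$ and $\Delta=\theta_0^2(1-\rho^2)$. Corollary~\ref{cor} becomes
\[
N(\delta)=\Theta\Big(\frac{\sqrt\kappa}{1-\rho}\ln\frac1\delta\Big),
\]
whereas RPGD with $\eta=1/m$ takes $\Theta(\frac\kappa{1-\rho}\ln\frac1\delta)$ steps in the worst case. In the hard instance the only unknown is one fixed quadratic function. The bound therefore also applies to RCM and to dual methods whenever their subproblems are solved with gradients.
\end{remark}

\begin{remark}
In the omitted range $\frac12<\Delta<1$, RPGD already has the optimal order. Indeed $\zeta\ge q/2$ and $\rho\ge\theta$, so $\max\{\zeta,\rho\}^2\ge(1-\Delta)/5\ge(1-\Delta)^4$. No deterministic method can improve its rate exponent by more than a factor of four.
\end{remark}

\section{Numerical Examples}\label{sec:num}

The numbers below are evaluations of the bounds, not simulations. The table lists the limit on $\theta$ for $\gamma=1$ and $\beta_x=100$, from \eqref{eq:threshold} and \eqref{eq:old}.

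\begin{center}
\begin{tabular}{lccc}
\hline
 & $a=0$ & $a=0.5$ & $a=0.9$\\
\hline
RPGD \cite{wang25} & $5.0\cdot10^{-5}$ & $1.2\cdot10^{-5}$ & $4.9\cdot10^{-7}$\\
Nesterov and Scrimali \cite{ns} & $0.010$ & $0.0050$ & $0.00099$\\
RCM \cite{wang23} & $0.100$ & $0.050$ & $0.010$\\
Existence for a fixed objective \cite{wachsmuth} & $0.198$ & -- & --\\
RPGD, RCM and ARPGD (this paper) & $0.198$ & $0.140$ & $0.063$\\
\hline
\end{tabular}
\end{center}

For the rates, take $\epsilon=0$, $\kappa=10^4$ and $\theta=0.9\,\theta_0$, which violates all three conditions in \eqref{eq:old}. Consider the asymptotic cost of dividing the distance to $x_s$ by $\mathrm e$. RPGD with $\eta=1/m$ needs about $26{,}300$ gradients and as many deployments in the worst case. ARPGD with $K=51$ needs at most $2{,}150$ gradients and $43$ deployments. The lower bounds are about $500$ gradients and $9.5$ deployments.

\section{Conclusion}\label{sec:conclusion}

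Projected gradient steps find the constrained equilibrium whenever the problem constants guarantee that it exists, and with momentum they do so at the optimal linear rate up to an absolute constant in the exponent. The analysis assumes exact expectations and known constants, and the lower bounds concern deterministic algorithms in high dimension. Sampled constraints, adaptive parameters and randomized lower bounds are not treated here.

\section*{Appendix A. Proof of Theorem~\ref{thm:rpgd}}

\emph{Upper bounds.} By \eqref{eq:shift} and \eqref{eq:coco},
\begin{equation}\label{eq:joint}
\big\|\big(my-\nabla f_x(y)\big)-\big(my'-\nabla f_{x'}(y')\big)\big\|\le r\|y-y'\|+a\|x-x'\| .
\end{equation}
Hence $x-\eta\nabla f_x(x)=(1-\eta m)x+\eta(mx-\nabla f_x(x))$ is $q_\eta$-Lipschitz in $x$. By \eqref{eq:pyth}, the RPGD map is $(q_\eta^2+\theta^2)^{1/2}$-Lipschitz. For every $\eta>0$ its fixed points are exactly the equilibria. At $\eta=1/m$ the squared constant is $1-\Delta<1$, so Banach's theorem gives existence and uniqueness. The step-size range follows from $q_\eta=\max\{1-\eta(\gamma-a),\,\eta(\beta_x+a)-1\}$. This proves (a).

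Let $p,p'$ be the RCM updates from $x\ne x'$. Then $p=P_{S(x)}(p-\nabla f_x(p)/m)$, and likewise for $p'$. By \eqref{eq:pyth} and \eqref{eq:joint}, the ratio $X=\|p-p'\|/\|x-x'\|$ satisfies $X^2\le(rX+a)^2/m^2+\theta^2$. Thus $\phi(X)\le0$ and $X\le\rho$, which proves (b).

\medskip
\emph{Two families of simple instances.} Let $n=2d$. For $\vartheta\in[0,1]$ put $\alpha_\pm=\sqrt{(1\pm\vartheta)/2}$ and $\bar\vartheta=2\alpha_+\alpha_-=\sqrt{1-\vartheta^2}$. For a $d\times d$ matrix $U$ with $\|U\|\le1$, define
\[
E=\begin{bmatrix}\alpha_-I\\ \alpha_+I\end{bmatrix},\quad
Q=\begin{bmatrix}\alpha_+I\\ \alpha_-I\end{bmatrix},\quad
G=\begin{bmatrix}\alpha_-I&-\alpha_+I\end{bmatrix},\quad
J_U=\begin{bmatrix}0&U\\U\T&0\end{bmatrix}.
\]
The matrix $[\,Q\ \ G\T\,]$ is orthogonal, and
\begin{equation}\label{eq:ids}
E\T E=I,\qquad E=\bar\vartheta Q-\vartheta G\T,\qquad J_IE=Q,\qquad Q\T J_UE=\alpha_+^2U+\alpha_-^2U\T .
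\end{equation}
Since $J_U$ is symmetric with norm at most one, the loss
\begin{equation}\label{eq:loss}
l(x,z)=\tfrac12x\T(mI-rJ_U)x-\ip{\beta_zz+b}x
\end{equation}
satisfies Assumptions 1 and 2 for every $b\in\R^n$. We take $\mathcal D(x)$ and $\mathcal D_g(x)$ to be point masses at $z(x)$ and $\xi(x)$. In both families below, $z$ is $\epsilon$-Lipschitz and $\xi$ is $\theta$-Lipschitz, so the instances are simple.

\emph{Family I.} Take $z(x)=\epsilon J_Ux$ and $\xi(x)=-\theta E\T x$. Then
\begin{equation}\label{eq:famI}
\nabla f_x(x)=m(I-qJ_U)x-b .
\end{equation}

\emph{Family II.} Suppose $\rho>0$ and take $\vartheta=\theta/\rho$. From $\phi(\rho)=0$ we get $\vartheta\le1$ and $m\bar\vartheta=r+a/\rho$. In \eqref{eq:loss} use $J_I$ and $b=\Gamma G\T\mathbf 1$, where $\Gamma\ge0$ and $\mathbf 1$ is the all-ones vector. Given a $\rho$-Lipschitz map $\Lambda:\R^d\to\R^d$, put
\[
z(x)=(\epsilon/\rho)\,Q\Lambda(E\T x),\qquad \xi(x)=-\vartheta\Lambda(E\T x).
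\]
For $y=\Lambda(E\T x)$, the identities \eqref{eq:ids} give $GEy=\xi(x)$ and
\[
\nabla f_x(Ey)=mEy-(r+a/\rho)Qy-b=-G\T(m\vartheta y+\Gamma\mathbf 1).
\]
These are the KKT conditions of the RCM subproblem. Therefore
\begin{equation}\label{eq:famII}
\text{the RCM update from $x$ is $E\Lambda(E\T x)$ whenever } m\vartheta\Lambda(E\T x)+\Gamma\mathbf 1\ge0 .
\end{equation}

\medskip
\emph{Sharpness.} Let $d=1$ and $b=0$. A factor equal to zero is trivially attained. For RPGD with $0<\Delta<1$, use Family I with $U=1$ and $\vartheta=\theta/\sqrt{1-\Delta}$. Then $\bar\vartheta=q/\sqrt{1-\Delta}$ and $x_s=0$. From $x=yE$ with $y>0$, the gradient step with $\eta=1/m$ leads to $qyQ$. The projection of this point onto $\{p:Gp\le-\theta y\}$ is
\[
qyQ-\theta yG\T=\sqrt{1-\Delta}\,yE .
\]
So the factor $1-\Delta$ is attained at every step.

For the other claims use Family II with $\Lambda\ge0$, so that \eqref{eq:famII} applies at every $x$. If $0<\rho<1$, the choice $\Lambda(y)=\rho|y|$ gives $x_s=0$ and the RCM iterates $x_t=\rho^tE$. If $\Delta\le0$, then $\rho\ge1$, and every $1$-Lipschitz $\Lambda$ is allowed. The equilibria are the points $Ey$ with $y=\Lambda(y)$. There are none for $\Lambda(y)=|y|+1$, and infinitely many for $\Lambda(y)=|y|$. \qed

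\section*{Appendix B. Proof of Theorem~\ref{thm:acc}}

Put $M=R+\gamma=m/(1-\omega)$. We have $0<\omega,\tau\le\frac12$ and $(1-\omega)R=r+\omega\gamma$. Hence
\begin{equation}\label{eq:R}
0<R\le\beta_x,\qquad r\le(1-\omega)R,\qquad 1-2s=s/\tau,\qquad s/\lambda\le\tau,
\end{equation}
where the last inequality uses $(1+2\tau)(1-\tau/2)\ge1$. Define
\[
\chi=\frac{M^2}{2(R+a)},\qquad c_1=\chi-\frac R2,\qquad c_2=\chi\theta^2+\frac a2,\qquad c=c_1-\frac{\chi\Delta}4 .
\]
We begin with the inequalities between these constants.

\begin{lemma}\label{lem:const}
We have $c\ge\gamma/4$, $\ c_2\le\big(1-\frac\Delta{4\theta_0^2}\big)c$, and $\ Rs+c_1\ge Rs/\lambda+c$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:const}]
Since $\gamma-a=m(1-q)$, we have $(R+a)/M=\omega+(1-\omega)q\le1$. So $\chi\ge M/2$ and $c_1\ge\gamma/2$. By convexity of the square,
\[
\Big(\frac{R+a}M\Big)^2\le\omega+(1-\omega)q^2=q^2+\frac\Delta2 .
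\]
Consequently
\[
c_1-c_2=\chi\Big(1-\theta^2-\Big(\frac{R+a}M\Big)^2\Big)\ge\frac{\chi\Delta}2 .
\]
This gives $c\ge(c_1+c_2)/2\ge\gamma/4$ and $c-c_2\ge\chi\Delta/4$. Next, $R/M=1-\gamma/M\ge r/m$, so
\[
c\le c_1=\chi\Big(1-\frac{R(R+a)}{M^2}\Big)\le\chi\theta_0^2 .
\]
Hence $c-c_2\ge c\Delta/(4\theta_0^2)$. Finally, by \eqref{eq:R} and $R\le2\chi$,
\[
\frac{Rs}\lambda-Rs=\frac{Rs\tau\omega}\lambda\le R\tau^2\omega=\frac{R\Delta}8\le\frac{\chi\Delta}4=c_1-c .\qedhere
\]
\end{proof}

The algorithm commutes with translations, so we may assume $x_s=0$. As in \cite{dx}, we compare the iterates with the static problem at the equilibrium. Let $g_s=\nabla f_{x_s}(0)$ and
\[
\psi(y)=f_{x_s}(y)-f_{x_s}(0)-\ip{g_s}y-\frac\gamma2\|y\|^2 .
\]
This function is convex with $2r$-Lipschitz gradient. It satisfies $\nabla\psi(0)=0$ and $0\le\psi(y)\le r\|y\|^2$. Fix a step $k$ of deployment $t$, and write
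\[
v=v_{k+1},\quad d_k=v_{k+1}-v_k,\quad p=\nabla\psi(y_k),\quad g=p+hd_k,\quad e=\nabla f_{x_t}(y_k)-\nabla f_{x_s}(y_k).
\]
Then $\nabla f_{x_t}(y_k)=g_s+\gamma y_k+p+e$, and $\|e\|\le a\|x_t\|$ by \eqref{eq:shift}.

\medskip
\emph{Step 1: the projection.} By the definition of $v$,
\[
\nu:=hv_k+\gamma y_k-\nabla f_{x_t}(y_k)-(h+\gamma)v=-g_s-\gamma v-g-e
\]
lies in $\mathcal N_{S(x_t)}(v)$. Since normal cones are cones, $v=P_{S(x_t)}(v+\nu/M)$ and $0=P_{S(x_s)}(-g_s/M)$. The two arguments differ by $(Rv-g-e)/M$. By \eqref{eq:pyth} and the Cauchy--Schwarz inequality,
\[
M^2\|v\|^2-M^2\theta^2\|x_t\|^2\le\big(\|Rv-g\|+a\|x_t\|\big)^2\le(R+a)\Big(\frac{\|Rv-g\|^2}R+a\|x_t\|^2\Big).
\]
Dividing by $2(R+a)$ and expanding gives
\[
\ip gv-\frac{\|g\|^2}{2R}+c_1\|v\|^2\le c_2\|x_t\|^2 .
\]
Now substitute $g=p+2Rs\,d_k$ and use $2\ip{d_k}v=\|v\|^2-\|v_k\|^2+\|d_k\|^2$. We obtain
\begin{equation}\label{eq:step1}
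Z_k+(Rs+c_1)\|v\|^2\le Rs\|v_k\|^2+c_2\|x_t\|^2,
\end{equation}
where
\[
Z_k=\ip p{v-2sd_k}-\frac{\|p\|^2}{2R}+Rs(1-2s)\|d_k\|^2 .
\]

\emph{Step 2: the momentum.} Smoothness and convexity of $\psi$ give
\begin{gather*}
\psi(u_{k+1})\le\psi(y_k)+\ip p{u_{k+1}-y_k}+rs^2\|d_k\|^2,\\
\psi(y_k)+\ip p{\lambda u_k-y_k}\le\psi(\lambda u_k)\le\lambda\psi(u_k).
\end{gather*}
Using $\lambda u_k=(\lambda+\tau)y_k-\tau v_k$, $s=\tau(1-2s)$ and $\lambda=1-\tau\omega$, we find
\[
u_{k+1}-\lambda u_k=\tau\big(v-2sd_k-(1-\omega)y_k\big).
\]
Combining these three relations,
\[
\frac{\psi(u_{k+1})-\lambda\psi(u_k)}\tau\le\ip p{v-2sd_k}-(1-\omega)\ip p{y_k}+rs(1-2s)\|d_k\|^2 .
\]
We have $\ip p{y_k}\ge0$, so \eqref{eq:coco} and \eqref{eq:R} give $\|p\|^2\le2r\ip p{y_k}\le2R(1-\omega)\ip p{y_k}$. Since also $r\le R$,
\begin{equation}\label{eq:step2}
\frac{\psi(u_{k+1})-\lambda\psi(u_k)}\tau\le Z_k .
\end{equation}

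\emph{Step 3: summation.} Let $V_k=\psi(u_k)/\tau+(Rs/\lambda)\|v_k\|^2\ge0$. From \eqref{eq:step1}, \eqref{eq:step2} and Lemma~\ref{lem:const},
\[
V_{k+1}+c\|v_{k+1}\|^2\le\lambda V_k+c_2\|x_t\|^2 .
\]
Multiply the inequality for $k=(t+1)K-1-j$ by $\lambda^j$ and sum over $0\le j<K$. By Jensen's inequality and the definition of $x_{t+1}$,
\[
V_{(t+1)K}+c\Sigma\|x_{t+1}\|^2\le\lambda^KV_{tK}+c_2\Sigma\|x_t\|^2 .
\]
By Lemma~\ref{lem:const}, the quantity $V_{tK}+c\Sigma\|x_t\|^2$ contracts at each deployment by the factor $\max\{\lambda^K,1-\Delta/(4\theta_0^2)\}$, and $\lambda=1-\Delta/(4\theta_*)$. Moreover, \eqref{eq:R} gives
\[
V_0\le\Big(\frac r\tau+R\tau\Big)\|x_0\|^2\le\frac{3\beta_x}{2\theta_*}\|x_0\|^2 .
\]
Dividing by $c\Sigma$ and using $c\ge\gamma/4$ proves \eqref{eq:accK}.

Let $K=\lceil\theta_*/\theta_0^2\rceil$. Both terms in the maximum are at most $\exp(-\Delta/(4\theta_0^2))$. By Bernoulli's inequality, $\lambda^{K-1}\ge1-\Delta/(4\theta_0^2)\ge\frac34$. Since $\theta_0^2\le4/\kappa$, this gives $\Sigma\ge\frac34K\ge\frac3{16}\theta_*\kappa$. The prefactor is thus at most $1+32/\theta_*^2\le33/\theta_*^2$, which proves \eqref{eq:acc}. \qed

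\section*{Appendix C. Proof of Theorem~\ref{thm:lower}}

Take an integer $k>N$ and let $d=k+4N+2$. For orthonormal vectors $e_1,\dots,e_k\in\R^d$, to be chosen later, let $U=\sum_{j=1}^{k-1}e_{j+1}e_j\T$. In each part we use the families of Appendix~A to build an instance whose equilibrium has the form $x_s=E\bar y$. It is the only equilibrium, by Theorem~\ref{thm:rpgd}.

\medskip
\emph{The instance for (a).} Use Family I with this $U$ and $\vartheta=\theta$. Here $q>0$ because $\zeta>0$, and $\bar\vartheta>q$ because $\Delta>0$. Set
\[
b=mq\alpha_+^2Qe_1+\Gamma G\T\mathbf 1,\qquad \Gamma=\frac{2m}{\bar\vartheta-q},\qquad B=\bar\vartheta I-q\big(\alpha_+^2U+\alpha_-^2U\T\big).
\]
Since $\alpha_+^2+\alpha_-^2=1$, the matrix $B$ is invertible with $\|B^{-1}\|\le1/(\bar\vartheta-q)$. Let $\bar y=q\alpha_+^2B^{-1}e_1$ and $x_s=E\bar y$. By \eqref{eq:ids} and \eqref{eq:famI},
\begin{align*}
Gx_s&=-\theta\bar y=\xi(x_s),\\
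Q\T\nabla f_{x_s}(x_s)&=m(B\bar y-q\alpha_+^2e_1)=0,\\
G\nabla f_{x_s}(x_s)&=mG(I-qJ_U)x_s-\Gamma\mathbf 1\le0,
\end{align*}
where the last line uses $2m\|\bar y\|\le\Gamma$. So all constraints are active, and $-\nabla f_{x_s}(x_s)=G\T\mu$ for some $\mu\ge0$. Hence $x_s$ is the equilibrium.

We can write $\zeta=\frac{\alpha_+}{\alpha_-}\cdot\frac{1-\theta_*}q$, which is the smaller root of $q\alpha_-^2X^2-\bar\vartheta X+q\alpha_+^2$. It follows that
\[
B\sum_{j=1}^k\zeta^je_j=q\alpha_+^2e_1+q\alpha_-^2\zeta^{k+1}e_k,
\]
and therefore
\begin{equation}\label{eq:geo}
\Big\|\bar y-\sum_{j=1}^k\zeta^je_j\Big\|\le\frac{\zeta^{k+1}}{\bar\vartheta-q}.
\end{equation}
Neither $G$ nor $\xi$ depends on the vectors $e_j$.

\medskip
\emph{The instance for (b).} Use Family II with $\Lambda(y)=\rho(Uy+e_1)$ and $\Gamma=m/(1-\rho)$. The vector $\bar y=\sum_{j=1}^k\rho^je_j$ is a fixed point of $\Lambda$, and $m\|\bar y\|\le\Gamma$. By \eqref{eq:famII}, $x_s=E\bar y$ is the equilibrium. Neither $G$ nor the loss depends on the $e_j$. Once the loss is disclosed, a second call with the same deployed point gives no new information, so we may assume that there are $N$ calls in total.

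\medskip
\emph{Choice of the vectors.} We use a resisting oracle \cite{ny}. Each call $(x,y)$ consists of four blocks in $\R^d$. When call $i$ is made, choose a unit vector $e_i$ orthogonal to $e_1,\dots,e_{i-1}$ and to all blocks of calls $1,\dots,i$. Answer the call with $U$ replaced by $U_i=\sum_{j<i}e_{j+1}e_j\T$. After the algorithm outputs $\hat x$, choose orthonormal $e_{N+1},\dots,e_k$ orthogonal to $e_1,\dots,e_N$, to all blocks of all calls, and to both blocks of $\hat x$. Our choice of $d$ leaves enough room.

Every block $o$ of call $i$ is orthogonal to $e_j$ for all $j\ge i$. Hence $Uo=U_io$ and $U\T o=U_i\T o$. In both instances, the answer to a call depends on the $e_j$ only through $e_1$ and these products. So all the answers agree with the final instance, and the algorithm outputs $\hat x$ on it.

Since $E\T\hat x$ is orthogonal to $e_j$ for $j>N$, and $\|x_0-x_s\|=\|\bar y\|>0$,
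\[
\frac{\|\hat x-x_s\|}{\|x_0-x_s\|}\ge\frac{\|E\T\hat x-\bar y\|}{\|\bar y\|}\ge\frac1{\|\bar y\|}\Big(\sum_{j=N+1}^k\ip{e_j}{\bar y}^2\Big)^{1/2}.
\]
As $k\to\infty$, the right side tends to $\zeta^N$ in part (a), by \eqref{eq:geo}, and to $\rho^N$ in part (b). The convergence is uniform in the choice of the $e_j$. A sufficiently large $k$, independent of the algorithm, therefore gives both claims. \qed

\end{document}
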